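# A DIMENSION THRESHOLD FOR EXACT CONFIDENCE BANDS AROUND THE CONSTANT SPLINE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

We study bands of the form "estimate ± critical value × standard error" around the piecewise constant spline estimator of a $\beta$-Hölder regression function on $[0,1]^d$, $0<\beta\le1$. The critical value may be any statistic. It is called exact if it gives the nominal coverage and does not asymptotically overshoot the true quantile. Assume a design density and a variance bounded above and below, more than $2+d/\beta$ error moments, and a bias-to-noise ratio $B_n=n^{o(1)}$ with $B_n=o(\sqrt{\log n})$. For $d>2\beta$, a critical value that is exact uniformly over every Hölder ball exists if and only if
$$B_n=o\{(\log n)^{2\beta/d-1/2}(\log\log n)^{-2\beta/d}\}.$$
At the mean square optimal bin width it exists if and only if $d<4\beta$, which for Lipschitz functions means $d\le3$. At that bin width and for $d\ge4\beta$, every critical value fails at some fixed function, even with uniform design and standard normal errors.

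*Key words and phrases:* approximate degree, bias, confidence band, moment matching, regressogram.

## 1 Introduction

A confidence band for a regression function is usually built from an estimator, its standard error, and a critical value. Extreme value theory supplies the critical value when the bias can be ignored. At the amount of smoothing that is best for estimation, the bias cannot be ignored, and the correct critical value depends on the unknown function.

Let $\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d. sample from the model
$$Y=m(X)+\sigma(X)\varepsilon,\qquad X\in[0,1]^d. \tag{1.1}$$
For $d=1$, Wang and Yang (2009) proposed an asymptotically exact band around the constant spline estimator. They assumed only one derivative, kept the bin width at $n^{-1/3}$, and made no bias correction. They named the lack of a sharp strong approximation as the obstacle to a multivariate version.

In this paper we determine how far such a result can be taken. Their critical value needs repair even for $d=1$; see Section 5.1. For Lipschitz functions and bin width of order $n^{-1/(2+d)}$, we show that a repair is possible for $d\le3$. For $d\ge4$ it is impossible, whatever critical value is computed from the data.

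Gaussian approximation of the noise term is now available in any dimension; see Chernozhukov, Chetverikov and Kato (2014) and Cattaneo, Farrell and Feng (2020). To reach exact coverage of $m$, that approach needs the bias to be negligible, through undersmoothing or through a correction that uses additional smoothness. Bands that add a bound for the bias, as in Sun and Loader (1994), are conservative. The impossibility results of Low (1997), Genovese and Wasserman (2008) and Hoffmann and Nickl (2011) concern adaptation of the width to unknown regularity. Our lower bounds concern the level of the band, and they hold when the Hölder exponent and radius are known.

Several of our tools are borrowed. Polynomial estimation of nonsmooth functionals, with lower bounds by moment matching, is due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Nisan and Szegedy (1994) showed that approximating the OR of $M$ bits takes degree of order $\sqrt M$, and Lemma B.1 is a dual form of their argument. Lemma A.3 is a polynomial version, in the spirit of Beals et al. (2001), of two quantum search methods. These are the recursion over subcubes of Aaronson and Ambainis (2005), and the alternation of amplification and verification of Høyer, Mosca and de Wolf (2003).

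Section 2 states the main results. Section 3 reduces them to a question about polynomials, and Section 4 constructs the critical value. Section 5 gives examples and Section 6 discusses the scope of the results. The proofs are in Appendices A and B.

## 2 Main results

Divide $[0,1]^d$ into $K=(N+1)^d$ cubes $J_1,\dots,J_K$ of side $h=1/(N+1)$, called bins. For a cube $I$, let $n_I$ be the number of $X_i$ in $I$, let $\bar Y_I$ be the mean of the corresponding $Y_i$, and put
$$\hat v_I=n_I^{-2}\sum_{X_i\in I}(Y_i-\bar Y_I)^2 .$$
We set $\bar Y_I=0$ if $n_I=0$, and $\hat v_I=1$ if the formula gives no positive number. The subscript $j$ stands for $J_j$. The constant spline estimator and its standard error are $\hat m(x)=\bar Y_j$ and $\hat\sigma_n(x)=\hat v_j^{1/2}$ for $x\in J_j$. Write
$$u=(2\log K)^{1/2},\qquad B_n=(nh^{2\beta+d})^{1/2},\qquad \tau_n(\gamma)=\frac{(\log n)^{2\gamma-1/2}}{(\log\log n)^{2\gamma}} .$$
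Thus $B_n$ is the order of the largest bias divided by the standard error.

Let $|m|_\beta=\sup_{x\ne y}|m(x)-m(y)|/\|x-y\|_\infty^\beta$ and $\mathcal H(L)=\{m:|m|_\beta\le L\}$. We use the following assumptions.

(A1) *The function $m$ belongs to $\mathcal H(L)$ for some $L$, where $0<\beta\le1$ is given.*

(A2) *The density $f$ of $X$ and the function $\sigma$ are bounded above and bounded away from zero.*

(A3) *$B_n=n^{o(1)}$ and $B_n=o(\sqrt{\log n})$.*

(A4) *$E(\varepsilon|X)=0$, $E(\varepsilon^2|X)=1$, and $E(|\varepsilon|^{2+\delta}|X)$ is bounded for some $\delta>d/\beta$.*

For $d=\beta=1$ these follow from the assumptions of Wang and Yang (2009). Assumption (A3) gives $h=n^{-1/(2\beta+d)+o(1)}$ and $u^2\asymp\log n$, and it makes the bias smaller than the width of the band. The *Gaussian submodel* is the case in which $X$ is uniform, $\sigma\equiv1$, and $\varepsilon$ is standard normal and independent of $X$.

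The band $\hat m(x)\pm\hat c\,\hat\sigma_n(x)$ covers $m$ precisely when $S_n\le\hat c$, where
$$S_n=\sup_x|\hat m(x)-m(x)|/\hat\sigma_n(x).$$
Let $F_m(c)=P_m(S_n\le c)$ and fix $0<\alpha<1$. A sequence of statistics $\hat c$ is *exact at $m$* if
$$P_m(S_n\le\hat c)\to1-\alpha,\qquad P_m\{F_m(\hat c)>1-\alpha+\omega\}\to0\quad\text{for all }\omega>0. \tag{2.1}$$
It is *uniformly exact* if both limits are uniform over $\mathcal H(L)$ for every $L$. The second condition excludes rules such as taking $\hat c=0$ with probability $\alpha$ and an enormous value otherwise. It holds whenever $F_m(\hat c)\to1-\alpha$ in probability, which is the usual consistency property of a critical value obtained from a limit law or a bootstrap.

**Theorem 1** *Assume (A1)–(A4). Let $0<\gamma\le\beta/d$ with $\gamma<1/2$, and suppose $B_n=o\{\tau_n(\gamma)\}$. The statistic $\hat c_0$ of Section 4, which uses no knowledge of $L$, $f$, $\sigma$ or the error law, satisfies*
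$$\sup_{m\in\mathcal H(L)}\sup_{x\in\mathbb R}\left|P_m\{u(S_n-\hat c_0)\le x\}-\exp(-e^{-x})\right|\to0$$
*for every $L$. The critical value $\hat c=\hat c_0-u^{-1}\log\{-\log(1-\alpha)\}$ is uniformly exact.*

From now on $\tau_n=\tau_n(\beta/d)$.

**Theorem 2** *In the Gaussian submodel, assume (A3) and $\limsup B_n/\tau_n>0$. For every $0<\omega<1$ there is an $L$ such that every sequence of statistics $\hat c$ satisfies, for infinitely many $n$,*
$$\inf_{m\in\mathcal H(L)}P_m(S_n\le\hat c)\le\sup_{m\in\mathcal H(L)}P_m\{F_m(\hat c)>1-\omega\}+\omega .$$
*Hence no critical value is uniformly exact. This remains true if $\mathcal H(L)$ is restricted to its infinitely differentiable members.*

**Theorem 3** *In the Gaussian submodel, assume (A3) and $\limsup B_n/\tau_n=\infty$. Let $L>0$ and $0<p_0<1-\alpha$. Suppose that $\liminf P_m(S_n\le\hat c)\ge1-\alpha$ for each $m\in\mathcal H(L)$. Then there is a fixed $m\in\mathcal H(L)$ such that*
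$$\limsup_{n\to\infty}P_m\{F_m(\hat c)>1-\omega\}\ge p_0\quad\text{for all }\omega>0 .$$

For instance, under the conditions of Theorem 3, take any band of this form with 95% coverage at each function in $\mathcal H(L)$. At some function, and for infinitely many $n$, it contains the true 99.99% band with probability above 0.94.

**Corollary 1** *Consider critical values that are required to work in every model satisfying (A1)–(A4).*

*(a) For $d>2\beta$, a uniformly exact critical value exists if and only if $B_n=o(\tau_n)$.*

*(b) For $h\asymp n^{-1/(2\beta+d)}$, one exists if and only if $d<4\beta$. If $d\ge4\beta$, no critical value is exact at every $m\in\mathcal H(L)$, however small $L>0$ is.*

Part (a) combines Theorem 1, with $\gamma=\beta/d$, and Theorem 2. In part (b) we have $B_n\asymp1$. If $d<4\beta$, Theorem 1 applies with some $\gamma>1/4$. If $d\ge4\beta$, then $\tau_n\to0$ and Theorem 3 applies.

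## 3 Error decomposition

For a cube $I$, put
$$\mu_I=P(X\in I),\qquad m_I=E(Y|X\in I),\qquad v_I=\operatorname{var}(Y|X\in I)/(n\mu_I).$$
On $J_j$, the error $\hat m(x)-m(x)$ is the sum of the noise $\bar Y_j-m_j$ and the bias $m_j-m(x)$. Define
$$b_j^\pm=\sup_{x\in J_j}\frac{\pm\{m_j-m(x)\}}{v_j^{1/2}},\qquad \lambda_m(c)=\sum_{j=1}^K\left\{\bar\Phi(c-b_j^+)+\bar\Phi(c-b_j^-)\right\},$$
where $\bar\Phi$ is the standard normal tail function. Since $v_j\asymp K/n$, we have $0\le b_j^\pm\le CLB_n$. Let $c_m$ be the unique solution of $\lambda_m(c)=1$.

**Proposition 3.1** *Under (A1)–(A4), uniformly over $m\in\mathcal H(L)$, we have $c_m/u\to1$, and*
$$\lambda_m(c_m+x/u)\to e^{-x},\qquad F_m(c_m+x/u)\to\exp(-e^{-x}).$$
*The first limit is locally uniform in $x$ and the second is uniform in $x$.*

The task is therefore to estimate $c_m$ to within $o(1/u)$. This number is sensitive to changes of size $1/u$ in the extreme values of the bias within bins. A bin has room for about $M=(uB_n)^{d/\beta}$ bumps of that size. No single bump can be detected, but averaging over the $K$ bins allows us to estimate polynomials in the bias of degree $o(u^2/\log u)$. The next result shows that degree of order $\sqrt M$ suffices. Equating $\sqrt M$ with $u^2/\log u$ gives the threshold $\tau_n$.

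For $M=\ell^d$, let $\mathcal G_M$ be the set of real vectors $g=(g_t)$, indexed by $t\in\{1,\dots,\ell\}^d$, such that
$$|g_t|\le M^\gamma,\qquad |g_t-g_{t'}|\le\|t-t'\|_\infty^{d\gamma}.$$

**Proposition 3.2** *Let $0<\gamma<1/2$. There are an integer $r_0\ge2$ and a constant $C$, depending only on $\gamma$ and $d$, with the following property. Let $\ell$ be a positive power of $r_0$ and let $0<\eta\le1/2$. Let $\varphi:\mathbb R\to(0,\infty)$ be nondecreasing, with $\log\varphi$ Lipschitz with constant $\eta$. Then some real polynomial $P$ of degree at most $C\sqrt M/\eta$ satisfies*
$$\left|\frac{P(g)}{\varphi(\max_tg_t)}-1\right|\le C\eta\qquad\text{for all }g\in\mathcal G_M .$$

The degree carries no logarithmic factor, and this is why Theorems 1 and 2 match. Both lower bounds follow from the next proposition.

**Proposition 3.3** *In the Gaussian submodel, assume (A3). Let $m_0\in C^\infty([0,1]^d)$, $0<s<1/4$ and $0<\omega<1$, and let $\hat c$ be any sequence of statistics. Along any subsequence on which $\tau_n/B_n$ is bounded, for all large $n$ there are a number $c_n$ and functions $m',m''\in C^\infty([0,1]^d)$ such that*
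$$P_{m'}(S_n<c_n)>1-\omega,\qquad P_{m''}(S_n\le\hat c)<P_{m'}(\hat c>c_n)+\omega. \tag{3.1}$$
*Both functions tend uniformly to $m_0$. Their Hölder seminorms are at most $(1+4s)|m_0|_\beta+C_0\tau_n/B_n$, where $C_0$ depends only on $s,\omega,\beta,d$.*

The proofs use two known results. The first is due to Sakhanenko (1985); see also Shao (1995). The second is Markov's inequality; see DeVore and Lorentz (1993, Chapter 4).

**Theorem 3.1** *Let $e_1,\dots,e_n$ be independent with mean zero and finite $q$th moments, $q>2$. On a suitable probability space there are independent centered normal variables $e_i^*$ with the same variances such that, for all $x>0$,*
$$P\Big\{\max_{k\le n}\Big|\sum_{i\le k}(e_i-e_i^*)\Big|>x\Big\}\le C_qx^{-q}\sum_{i\le n}E|e_i|^q .$$

**Theorem 3.2** *A polynomial $Q$ of degree at most $k$ satisfies $\max_{[0,1]}|Q'|\le2k^2\max_{[0,1]}|Q|$.*

## 4 Implementation

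This section defines $\hat c_0$ for large $n$, under the conditions of Theorem 1. Put
$$\varrho_n=\{\max(1,uB_n)\}^{1/(2\gamma)}\,\frac{\log u}{u^2},\qquad \eta=\varrho_n^{\gamma/2}.$$
The condition $B_n=o\{\tau_n(\gamma)\}$ gives $\varrho_n\to0$. Let $\ell$ be the least positive power of $r_0$ for which $M=\ell^d$ satisfies $M^\gamma\ge\max(1,uB_n)/\eta^2$. Divide every bin into $M$ congruent cubes, called cells and indexed by $t$.

For bin $j$, define a vector $\hat g_j\in\mathbb R^M$ and an $M\times M$ matrix $\hat\Gamma_j$ by
$$\hat g_{j,t}=\frac{u(\bar Y_j-\bar Y_t)}{\eta\,\hat v_j^{1/2}},\qquad (\hat\Gamma_jw)_t=\frac{u}{\eta\,\hat v_j^{1/2}}\Big(\sum_{t'\subset J_j}\frac{n_{t'}}{n_j}\hat v_{t'}^{1/2}w_{t'}-\hat v_t^{1/2}w_t\Big), \tag{4.1}$$
with $0/0=0$.

Let $\mathcal C$ be the set of multiples of $u^{-2}$ in $[u/2,2u]$. For $c\in\mathcal C$, put $\varphi_c(y)=\bar\Phi(c-\eta y_+/u)$. The normal hazard rate is at most $c+1$ on $(-\infty,c]$, so $\log\varphi_c$ is Lipschitz with constant $3\eta$. Let $P_c$ be the polynomial of Proposition 3.2 for $\varphi_c$ and $3\eta$. Define
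$$\hat\lambda(c)=\sum_{j=1}^K\sum_\pm E_W\,P_c(\pm\hat g_j+\mathrm i\,\hat\Gamma_jW), \tag{4.2}$$
where $\mathrm i^2=-1$ and $E_W$ integrates over $W\sim N(0,I_M)$ only. This quantity is real because $W$ is symmetric. The imaginary noise cancels the effect of the sampling noise in $\hat g_j$, as in unbiased estimation by Hermite polynomials.

Finally, $\hat c_0$ is the least $c\in\mathcal C$ with $\hat\lambda(c)\le1$, or $2u$ if there is none.

## 5 Examples

### 5.1 The band of Wang and Yang

Let $d=\beta=1$ and $h\asymp n^{-1/3}$, and let $m$ be continuously differentiable and not constant. Then $|m'|$ is bounded below on some interval. A fixed proportion of the bins therefore have $\max(b_j^+,b_j^-)\ge b_0$ for some $b_0>0$, and so $c_m\ge u+b_0-o(1)$.

The critical value in Theorem 1 of Wang and Yang (2009) is $u+o(1)$. Their standard deviation function equals $v_j^{1/2}\{1+O(h^2)\}$ on $J_j$, so by Lemma A.1 it may be exchanged with $\hat\sigma_n$. Proposition 3.1 then shows that the coverage of their band tends to zero.

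The last step of their proof discards a bias that is small relative to the width $u$, but large relative to the fluctuations, which have size $1/u$. Theorem 1 above restores their conclusion with the same assumptions, estimator and knots, and a different critical value.

### 5.2 Thresholds and widths

For Lipschitz functions, Corollary 1(a) gives the following conditions.

| dimension | necessary and sufficient condition for uniform exactness, under (A3) |
|---|---|
| 3 | $B_n=o\{(\log n)^{1/6}(\log\log n)^{-2/3}\}$ |
| 4 | $B_n=o\{(\log\log n)^{-1/2}\}$ |
| 5 | $B_n=o\{(\log n)^{-1/10}(\log\log n)^{-2/5}\}$ |

For curves, Corollary 1(b) says that uniform exactness at the mean square optimal bin width is possible if and only if $\beta>1/4$.

The width of the band has order $u(nh^d)^{-1/2}$. For $d>2\beta$, the condition $B_n=o(\tau_n)$ says precisely that this width is of larger order than
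$$n^{-\beta/(2\beta+d)}(\log n)^{(d-\beta)/(2\beta+d)}(\log\log n)^{2\beta/(2\beta+d)} .$$
Ignoring the bias requires $uB_n\to0$, which raises the exponent of $\log n$ to $(d+\beta)/(2\beta+d)$. The minimax rate in the supremum norm has exponent $\beta/(2\beta+d)$. The limit for exact constant spline bands lies strictly between the two.

## 6 Conclusions

Exact constant spline bands are limited by the information that the sample carries about the bias. The limit is present for normal errors, so no improvement in strong approximation can remove it.

The results have the following restrictions. The lower bounds concern bands $\hat m\pm\hat c\,\hat\sigma_n$, and say nothing about other centers such as the linear spline. They concern the level of the band: the two critical values that cannot be told apart differ by $o(u)$. The fixed function in Theorem 3 is Hölder continuous, and we do not claim that it is continuously differentiable when $\beta=1$.

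For $d\le2\beta$, Theorem 1 covers $B_n=O\{(\log n)^{1/2-\omega}\}$ for every $\omega>0$, but we do not determine the exact threshold. The construction in Section 4 proves attainability, and no claim is made about its performance in samples of practical size.

## APPENDIX A: PROOF OF THEOREM 1

### A.1 Preliminaries

In both appendices, $C$ and $\kappa$ are positive constants that may change from line to line. Asymptotic statements are uniform over $m\in\mathcal H(L)$.

**Lemma A.1** *Assume (A1)–(A4), and divide every bin into $M=n^{o(1)}$ congruent cubic cells, where $M=1$ is allowed. On a suitable probability space there are independent standard normal variables $G_t$ such that, with probability tending to one, all cells satisfy $|G_t|\le\log n$ and*
$$\Big|\frac{n_t}{n\mu_t}-1\Big|\le n^{-\kappa},\qquad |\bar Y_t-m_t-v_t^{1/2}G_t|\le n^{-\kappa}\Big(\frac Kn\Big)^{1/2},\qquad \Big|\frac{\hat v_t}{v_t}-1\Big|\le n^{-\kappa}.$$

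PROOF. We have $n\mu_t\asymp n/(KM)=n^{2\beta/(2\beta+d)+o(1)}$. Bernstein's inequality and a union bound give the first estimate.

Put $q=2+\delta$ and $D_n=n^{1/q}\log n$. Since $1/q<\beta/(2\beta+d)$,
$$D_nM(K/n)^{1/2}\le n^{-\kappa}. \tag{A.1}$$
Condition on the cells $t(i)$ that contain the $X_i$. The variables $e_i=Y_i-m_{t(i)}$ are then independent and centered, with variances $n\mu_{t(i)}v_{t(i)}\asymp1$ and bounded $q$th moments. List them cell by cell and apply Theorem 3.1. With probability tending to one, the sums of $e_i$ and of $e_i^*$ over each cell differ by at most $2D_n$.

Let $G_t$ be the standardized sum of the $e_i^*$ in cell $t$, or an independent normal variable if the cell is empty. A union bound gives $|G_t|\le\log n$. Dividing the cell sums by $n_t$ and using (A.1) and the first estimate gives the second estimate.

With probability tending to one, $|e_i|\le D_n$ for all $i$. In cell $t$, the variables $e_i^2I(|e_i|\le D_n)$ are bounded by $D_n^2$, have variance $O(D_n^2)$, and have mean $n\mu_tv_t+O(D_n^{-\delta})$. By Bernstein's inequality, with probability tending to one all their cell averages are within $O(D_nn_t^{-1/2}\log n)$ of their means. Together with (A.1) and the second estimate, this gives the third. $\square$

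**Proof of Proposition 3.1.** We have
$$2K\bar\Phi(c)\le\lambda_m(c)\le2K\bar\Phi(c-CLB_n),$$
and $B_n=o(u)$. Hence $c_m/u\to1$, and $(c_m-b_j^\pm)/u\to1$ uniformly in $j$. By Mills' ratio, adding $x/u$ to $c_m$ multiplies every term of $\lambda_m$ by $e^{-x}\{1+o(1)\}$. This proves the first limit.

Lemma A.1 with $M=1$ gives
$$S_n=\max_j\max(G_j+b_j^+,\,-G_j+b_j^-)+O_p(n^{-\kappa}).$$
At $c=c_m+x/u$, the distribution function of this maximum is $\prod_j\{1-\bar\Phi(c-b_j^+)-\bar\Phi(c-b_j^-)\}$. The subtracted terms tend to zero uniformly and their sum tends to $e^{-x}$. This proves the second limit, which is uniform in $x$ by monotonicity. $\square$

### A.2 Polynomial approximation of the maximum

The first lemma describes a noisy reading $w$ of a number $y$, whose outcome probabilities are polynomials in $y$.

**Lemma A.2** *Let $\zeta>0$, $0<\Delta\le\rho$ and $0<\xi<1$. There are polynomials $Q_w$, indexed by a finite set of real numbers $w$ and of degree at most $C_\zeta(\rho/\Delta)\xi^{-\zeta}$, such that for $|y|\le\rho$,*
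$$Q_w(y)\ge0,\qquad \sum_wQ_w(y)=1,\qquad \sum_{w:|w-y|>\Delta}Q_w(y)\le\xi .$$

PROOF. Choose a positive integer $s$ with $1/(2s-1)\le\zeta$. Let $U$ have the Jackson density $\mathcal J(x)\propto\{\sin(kx/2)/\sin(x/2)\}^{2s}$ on $[-\pi,\pi]$. This is an even trigonometric polynomial of degree at most $sk$. Its normalizing integral is at least a constant times $k^{2s-1}$, so $P(|U|>x)\le C_s(kx)^{1-2s}$.

Write $y=\rho\cos\phi$, and let $Q_w(y)$ be the probability that $\rho\cos(\phi+U)$, rounded to the nearest multiple of $\Delta$, equals $w$. As the convolution of an even periodic function with $\mathcal J$, this is an even trigonometric polynomial in $\phi$. It is therefore a polynomial in $y$ of degree at most $sk$. An error larger than $\Delta$ requires $|U|>\Delta/(2\rho)$, so it suffices to take $k=\lceil C(\rho/\Delta)\xi^{-1/(2s-1)}\rceil$. $\square$

Since $\gamma<1/2$, we can choose integers $r_0,\nu\ge2$ and a number $\gamma'$ such that, with $r=r_0^d$,
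$$r^\gamma<r^{\gamma'}<\nu<r^{1/2}.$$
Put $\theta=\nu^2/r<1$ and write $M=r^D$. For $0\le l\le D$, partition the index grid into cubes of $r^l$ points, called cubes of level $l$. A cube of level $l\ge1$ has $r$ children.

For a cube $I$ of level below $D$, let $g_I$ be the coordinate of $g$ at a fixed point of $I$. For the whole grid, put $g_I=0$. If $g\in\mathcal G_M$, $I$ has level $l$, $t\in I$ and $I'$ is a child of $I$, then
$$|g_t-g_I|\le r^{\gamma l},\qquad |g_{I'}-g_I|\le r^{\gamma l}. \tag{A.2}$$
Define
$$\Theta_l=3\sum_{i=1}^l i^{-2}<5,\qquad a_0=\nu^{-2},\qquad a_l=\theta(1-\theta^l)^5a_{l-1}.$$
Then $a_l\asymp\theta^l$ and $a_l\le\nu^{-2}\theta^l$.

**Lemma A.3** *For every cube $I$ of level $l$ and every real $z$, there are polynomials $p_t^{I,z}(g)$, $t\in I$, of degree at most $C\nu^l$, with the following properties on $\mathcal G_M$. They are nonnegative and their sum is at most one. If $\max_{t\in I}(g_t-g_I)\ge z+\Theta_l$, then*
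$$\sum_{t\in I:\ g_t-g_I\ge z-\Theta_l}p_t^{I,z}(g)\ge a_l. \tag{A.3}$$

PROOF. For $l=0$, take the constant $a_0$ if $z\le0$, and zero otherwise. Let $l\ge1$ and put
$$\Delta=l^{-2},\qquad p_*=(1-\theta^l)^2a_{l-1}/r,\qquad \xi=\theta^lp_* .$$
Note that $p_*\le\theta^l\nu^{-4}$ and $\xi\asymp\theta^{2l}$. Take the polynomials $Q_w$ of Lemma A.2 with $\rho=r^{\gamma l}$. For a sufficiently small fixed $\zeta$, their degree is at most $Cr^{\gamma'l}$.

*Selection and verification.* For $t$ in the child $I'$ of $I$, define
$$\tilde p_t=\frac1r\Big\{\sum_wQ_w(g_{I'}-g_I)\,p_t^{I',z-w}\Big\}\Big\{\sum_{w\ge z-\Theta_l+\Delta}Q_w(g_t-g_I)\Big\},\qquad \tilde p=\sum_{t\in I}\tilde p_t .$$
By (A.2) and induction, $\tilde p_t\ge0$ and $\tilde p\le1$. Call $t$ good if $g_t-g_I\ge z-\Theta_l$. The second factor in braces is at most $\xi$ when $t$ is not good, so such points carry total mass at most $\xi$.

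Suppose that $\max_{t\in I}(g_t-g_I)\ge z+\Theta_l$, and let $I'$ contain a maximizer. If $|w-(g_{I'}-g_I)|\le\Delta$, then
$$\max_{t\in I'}(g_t-g_{I'})\ge z-w+\Theta_{l-1}.$$
By induction, $p^{I',z-w}$ then puts mass at least $a_{l-1}$ on points with
$$g_t-g_I\ge z-\Theta_{l-1}-\Delta=z-\Theta_l+2\Delta .$$
At these points the second factor is at least $1-\xi$. The good points therefore carry mass at least $(1-\xi)^2a_{l-1}/r\ge p_*$. In particular $\tilde p\ge p_*$, and the good points account for a proportion at least $1-\theta^l$ of $\tilde p$.

*Amplification.* Let
$$A_l(p)=(1-\theta^l)\sin^2(\nu\arcsin\sqrt p)+\theta^lp .$$
This is a polynomial of degree $\nu$ that vanishes at zero and maps $[0,1]$ into itself. We claim that
$$A_l(p)\ge(1-\theta^l)^2\nu^2p_*\qquad\text{for }p_*\le p\le1. \tag{A.4}$$
On $[0,\nu^{-2}]$ the squared sine is increasing and is at least $\sin^2(\nu\sqrt p)\ge\nu^2p(1-\nu^2p)$. Since $\nu^2p_*\le\theta^l$, this gives (A.4) for $p\le\nu^{-2}$. For larger $p$, we have $A_l(p)\ge\theta^l\nu^{-2}\ge\nu^2p_*$.

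Now put $p_t^{I,z}=\tilde p_t\,A_l(\tilde p)/\tilde p$, where $A_l(p)/p$ is read as a polynomial of degree $\nu-1$. These polynomials are nonnegative on $\mathcal G_M$ and sum to $A_l(\tilde p)\le1$. Under the hypothesis of (A.3), the good points carry mass at least $(1-\theta^l)^3\nu^2p_*=a_l$.

The largest degree $k_l$ at level $l$ satisfies $k_0=0$ and $k_l\le\nu(k_{l-1}+Cr^{\gamma'l})$. Since $r^{\gamma'}<\nu$, it follows that $k_l\le C\nu^l$. $\square$

**Proof of Proposition 3.2.** Put $z_0=\lceil M^\gamma\rceil$, $R=2z_0$ and $k_*=\lceil\{2/(\eta a_D)\}^{1/2}\rceil$. Then
$$k_*\le C\eta^{-1/2}\sqrt M\,\nu^{-D}.$$

We first construct a polynomial $\chi$ that maps $[-R,R]$ into $[0,1]$ and satisfies, on that interval,
$$\chi(x)\ge1/2\ \ \text{for }x\ge-5,\qquad \chi(x)\le k_*^{-2}e^x\ \ \text{for }x\le-6. \tag{A.5}$$
For each $i\ge0$ with $2^i\le R$, put $N_i=2^{i+1}+5+2\log k_*$. Take independent readings of $x$ from Lemma A.2, with $\rho=R$, $\Delta=2^i/3$ and $\xi=1/4$. Let their number be the least odd integer above $8N_i$, and let $\chi_i(x)$ be the probability that most of them exceed $-5-2^{i-1}$.

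The function $\chi_i$ is a polynomial of degree at most $CN_iR2^{-i}$. By Hoeffding's inequality, it is at least $1-e^{-N_i}$ for $x\ge-5$, and at most $e^{-N_i}$ for $x\le-5-2^i$. The product $\chi=\prod_i\chi_i$ satisfies (A.5): for the second bound, use the factor with $2^i\le-5-x<2^{i+1}$. Its degree is at most
$$CM^\gamma\log(M/\eta)\le C\nu^D\log(1/\eta).$$

Next let
$$A(p)=1-\frac{\sin^2(k_*\arcsin\sqrt p)}{k_*^2p}.$$
This is a polynomial of degree $k_*-1$ with $A(0)=0$. On $[0,1]$ it satisfies $0\le A\le1$ and $A(p)\ge1-1/(k_*^2p)$. Theorem 3.2, applied to $A-1/2$, also gives $A(p)\le k_*^2p$.

With $I$ the whole grid and $z$ an integer with $|z|\le z_0$, define
$$T_z(g)=A\Big(\sum_tp_t^{I,z}(g)\,\chi(g_t-z)\Big).$$
Its degree is at most $Ck_*\nu^D\log(1/\eta)\le C\sqrt M/\eta$. Let $g\in\mathcal G_M$ and $y=\max_tg_t$. Lemma A.3 and (A.5) give $0\le T_z\le1$ and
$$T_z\ge1-\eta\ \ \text{if }z\le y-5,\qquad T_z\le e^{y-z}\ \ \text{if }z\ge y+6 .$$

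Finally put
$$P=\varphi(-z_0)+\sum_{z=-z_0+1}^{z_0}\{\varphi(z)-\varphi(z-1)\}T_z .$$
Replacing each $T_z$ by the indicator of $z\le y$ turns this expression into $\varphi(\lfloor y\rfloor)=\varphi(y)\{1+O(\eta)\}$. We bound the effect of the replacement using $0\le\varphi(z)-\varphi(z-1)\le\eta\varphi(z)$. The terms with $z\le y-5$ change by at most $\eta\varphi(y)$ in total. The terms with $y-5<z<y+6$ change by at most $C\eta\varphi(y)$. The remaining terms change by at most
$$\eta\varphi(y)\sum_{z\ge y+6}e^{-(1-\eta)(z-y)}\le C\eta\varphi(y).\qquad\square$$

### A.3 Proof of Theorem 1

The choices in Section 4 give $\eta\to0$, $1/\eta\le u$ and $M\le u^4$ for large $n$. Every $P_c$ has degree at most $k=\lceil C\sqrt M/\eta\rceil$, and
$$k\log u\le C\varrho_n^{(1-\gamma)/2}u^2=o(\log K). \tag{A.6}$$

Define $g_j$ and $\Gamma_j$ by (4.1), with $\bar Y_I$, $\hat v_I$ and $n_{t'}/n_j$ replaced by $m_I$, $v_I$ and $\mu_{t'}/\mu_j$. Their entries are at most $u^C$ in absolute value. Let $G^{(j)}$ be the vector of the variables $G_t$ of Lemma A.1 for the cells of bin $j$. We apply that lemma to the cells, and also to the bins for $\hat v_j$. With probability tending to one, uniformly in $j$ and entry by entry,
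$$\hat g_j=g_j+\Gamma_jG^{(j)}+O(n^{-\kappa}),\qquad \hat\Gamma_j=\Gamma_j+O(n^{-\kappa}). \tag{A.7}$$
Let $\tilde\lambda(c)$ be (4.2) with $\hat g_j$ and $\hat\Gamma_j$ replaced by $g_j+\Gamma_jG^{(j)}$ and $\Gamma_j$.

*Mean.* Since $d\gamma\le\beta$ and $uB_n\le\eta^2M^\gamma$, Assumption (A1) gives
$$|g_{j,t}|\le CL\eta M^\gamma,\qquad |g_{j,t}-g_{j,t'}|\le CL\eta\|t-t'\|_\infty^{d\gamma},\qquad \Big|\max_t(\pm g_{j,t})-\frac{ub_j^\pm}{\eta}\Big|\le CL\eta .$$
For large $n$, therefore, $\pm g_j\in\mathcal G_M$, and Proposition 3.2 gives $P_c(\pm g_j)=\bar\Phi(c-b_j^\pm)\{1+O(\eta)\}$.

The law of $\pm G^{(j)}+\mathrm iW$ is invariant under multiplication by complex numbers of modulus one. Every nonconstant monomial in its coordinates thus has mean zero. Consequently
$$E\tilde\lambda(c)=\sum_j\sum_\pm P_c(\pm g_j)=\lambda_m(c)\{1+O(\eta)\}. \tag{A.8}$$

*Variance.* The set $\mathcal G_M$ contains $[-1/2,1/2]^M$, and $|P_c|\le C\bar\Phi(c)$ on this cube. Expand $P_c$ in products of Chebyshev polynomials of the variables $2g_t$. There are at most $(M+1)^k$ terms, and orthogonality bounds each coefficient by $C2^k\bar\Phi(c)$. The Chebyshev polynomial of degree $i$ has modulus at most $(1+2|z|)^i$ at $z\in\mathbb C$. Using Cauchy's estimate for the derivatives, we obtain
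$$|P_c(w)|+\max_t|\partial_tP_c(w)|\le C\bar\Phi(c)\{4M(5+4\|w\|_\infty)\}^k,\qquad w\in\mathbb C^M. \tag{A.9}$$
We also have
$$E(1+\|G^{(j)}\|_\infty+\|W\|_\infty)^{2k}\le(CM\sqrt k)^{2k}\le u^{Ck}.$$
By (A.6), the contribution of each bin to $\tilde\lambda(c)$ has second moment at most $\bar\Phi(c)^2u^{Ck}=\bar\Phi(c)^2K^{o(1)}$. These contributions are independent, and $\lambda_m(c)\ge2K\bar\Phi(c)$. Hence
$$\operatorname{var}\{\tilde\lambda(c)/\lambda_m(c)\}\le K^{-1+o(1)}. \tag{A.10}$$

*Conclusion.* By (A.7), (A.9) and $|G_t|\le\log n$, with probability tending to one,
$$|\hat\lambda(c)-\tilde\lambda(c)|\le K\bar\Phi(c)\,n^{-\kappa}u^{Ck}=o\{\lambda_m(c)\}\quad\text{for all }c\in\mathcal C .$$
The set $\mathcal C$ has $O(u^3)$ points. Chebyshev's inequality, (A.8) and (A.10) therefore give
$$\max_{c\in\mathcal C}|\hat\lambda(c)/\lambda_m(c)-1|=o_p(1).$$

Fix $x>0$. By Proposition 3.1 and the monotonicity of $\lambda_m$, with probability tending to one, $\hat\lambda>1$ at all grid points below $c_m-x/u$ and $\hat\lambda<1$ at all grid points above $c_m+x/u$. The grid spacing is $o(1/u)$, so $u(\hat c_0-c_m)=o_p(1)$. Proposition 3.1 now yields the stated limit law and $F_m(\hat c)=1-\alpha+o_p(1)$, both uniformly over $\mathcal H(L)$. These imply (2.1) uniformly. $\square$

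## APPENDIX B: PROOFS OF THEOREMS 2 AND 3

### B.1 Preliminaries

**Lemma B.1** *Let $H>0$, let $k\ge1$ be an integer, and let $M\ge2e^Hk^2$. There are laws $\Pi_0,\Pi_1$ for a vector $\vartheta\in\{0,1\}^M$ that give equal expectations to all polynomials of degree at most $k$, and satisfy*
$$\Pi_0(\vartheta\ne0)\le e^{-H},\qquad \Pi_1(\vartheta\ne0)\ge e^{-1}.$$

PROOF. Put $x_*=e^{-H}/(2k^2)$. By Theorem 3.2, the functional $Q\mapsto Q(x_*)-Q(0)$ has norm at most $e^{-H}$ on the polynomials of degree at most $k$, viewed as a subspace of $C[0,1]$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\pi_+-\pi_-$ of total variation at most $e^{-H}$. Taking $Q=1$ shows that $\pi_+$ and $\pi_-$ have equal mass.

Thus $\delta_0+\pi_+$ and $\delta_{x_*}+\pi_-$, where $\delta_x$ is a point mass, have equal moments up to order $k$. Their common total mass lies in $[1,3/2]$. Normalize these measures, draw $x$ from the first or the second, and let the coordinates of $\vartheta$ be independent Bernoulli$(x)$ variables. This defines $\Pi_0$ and $\Pi_1$.

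The conditional expectation of a polynomial of degree at most $k$ in $\vartheta$ is a polynomial of degree at most $k$ in $x$, so the expectations agree. Finally, $\Pi_0(\vartheta\ne0)\le\pi_+([0,1])\le e^{-H}$, and $\Pi_1(\vartheta\ne0)\ge\frac23(1-e^{-Mx_*})\ge e^{-1}$. $\square$

**Lemma B.2** *Let $\Pi_0,\Pi_1$ be as in Lemma B.1. Let $V$ be a matrix with $\|V\vartheta\|_2^2\le\rho\le1$ for all $\vartheta\in\{0,1\}^M$. The two mixtures $\int N(V\vartheta,I)\,d\Pi_i(\vartheta)$ are within $2\rho^{k/2}$ in total variation.*

PROOF. Let $f_0,f_1$ be their densities with respect to $N(0,I)$, and put $\Pi=\Pi_1-\Pi_0$. Under $N(0,I)$,
$$E(f_1-f_0)^2=\iint\exp\langle V\vartheta,V\vartheta'\rangle\,d\Pi(\vartheta)\,d\Pi(\vartheta').$$
The terms of order at most $k$ in the exponential series integrate to zero. The others contribute at most $4\sum_{i>k}\rho^i/i!\le4\rho^k$. The Cauchy–Schwarz inequality completes the proof. $\square$

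### B.2 Proof of Proposition 3.3

Fix $H$ so large that
$$\exp(-e^{2-H/2})>1-\omega/2,\qquad \exp(-e^{H/2-2})<\omega/2. \tag{B.1}$$
Put $k=\lceil2u^2/\log u\rceil$, and let $\ell$ be the least integer with $M=\ell^d\ge2e^Hk^2$. Write $\sigma_*=(K/n)^{1/2}=h^\beta/B_n$.

*Flattening the corners.* Choose a smooth nondecreasing function $\psi$ on $\mathbb R$ with $\psi(x+1)=\psi(x)+1$, $\psi=0$ on $[-s,s]$ and $\psi'\le1+4s$. This is possible because $(1-2s)(1+4s)>1$. Define
$$m^\flat(x)=m_0\{h\psi(x_1/h),\dots,h\psi(x_d/h)\}.$$
Then $|m^\flat|_\beta\le(1+4s)|m_0|_\beta$ and $\|m^\flat-m_0\|_\infty=O(h)$.

Each bin has $2^d$ corner cubes of side $sh$. On each of them, $m^\flat$ is constant and equals the value of $m_0$ at the corresponding vertex. Within a bin, $m_0$ differs from an affine function by $O(h^2)$. Hence the supremum and the infimum of $m^\flat$ over the bin are attained on corner cubes, up to an error $O(h^2)=O(n^{-\kappa}\sigma_*)$.

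*Adding bumps.* Fix a smooth function $\Psi$ with compact support in $(0,1)^d$, integral zero, maximum $1$ and minimum $-1$. Divide every corner cube into $M$ congruent subcubes and number them. Let $\Psi_{j,t}$ be the sum of the rescaled copies of $\Psi$ on the $t$th subcubes of the $2^d$ corners of bin $j$. For $\vartheta_1,\dots,\vartheta_K\in\{0,1\}^M$, put
$$m_\vartheta=m^\flat+\frac{H\sigma_*}{u}\sum_{j,t}\vartheta_{j,t}\Psi_{j,t}.$$
These functions are smooth and tend uniformly to $m_0$. The bumps have disjoint supports, so
$$|m_\vartheta-m^\flat|_\beta\le C\frac{H\sigma_*}{u}\Big(\frac{\ell}{sh}\Big)^\beta=\frac{CHM^{\beta/d}}{s^\beta uB_n}\le C_0\frac{\tau_n}{B_n}.$$
Along the given subsequence all these functions lie in one class $\mathcal H(L)$, so Proposition 3.1 applies to them uniformly. Under prior $i$, for $i=0,1$, let $\vartheta_1,\dots,\vartheta_K$ be independent with law $\Pi_i$.

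*The priors cannot be distinguished.* The design has the same law under both priors. With probability tending to one, $n_j\le2n/K$ for all $j$. Condition on such a design and subtract $m^\flat(X_i)$ from $Y_i$.

The bins are independent. The data in bin $j$ form a mixture as in Lemma B.2, and the squared norm of the mean vector is at most
$$n_jH^2\sigma_*^2/u^2\le2H^2/u^2\le1/u$$
for large $n$. The total variation distance between the two laws of the whole sample is therefore at most
$$2Ku^{-k/2}+o(1)\le2e^{-u^2/2}+o(1)\to0. \tag{B.2}$$

*The priors require different critical values.* The bumps do not change the bin means, and $v_j=\sigma_*^2\{1+O(h^{2\beta})\}$ for all the functions considered. If $\vartheta_j\ne0$, every corner cube of bin $j$ contains a bump. Hence
$$b_j^\pm(m_\vartheta)=b_j^\pm(m^\flat)+\frac Hu\,I(\vartheta_j\ne0)+O(n^{-\kappa}).$$
Let $c^\flat=c_{m^\flat}$ and $w_j=\sum_\pm\bar\Phi\{c^\flat-b_j^\pm(m^\flat)\}$. Then $\sum_jw_j=1$ and $\max_jw_j\to0$. By Mills' ratio and Chebyshev's inequality, under prior $i$,
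$$\lambda_{m_\vartheta}(c^\flat)=\{1+o(1)\}\sum_jw_je^{HI(\vartheta_j\ne0)}=1+(e^H-1)\Pi_i(\vartheta\ne0)+o_p(1).$$
This is at most $2+o_p(1)$ under prior 0, and at least $e^{H-1}-o_p(1)$ under prior 1. By the first limit in Proposition 3.1, with prior probability tending to one,
$$u(c_{m_\vartheta}-c^\flat)\le2\ \ \text{under prior 0},\qquad u(c_{m_\vartheta}-c^\flat)\ge H-2\ \ \text{under prior 1}.$$
Condition each prior on the corresponding event. This changes the bound (B.2) by $o(1)$.

Put $c_n=c^\flat+H/(2u)$. By Proposition 3.1 and (B.1), for large $n$, every $m$ in the support of conditioned prior 0 has $P_m(S_n<c_n)>1-\omega$. Every $m$ in the support of conditioned prior 1 has $P_m(S_n\le c_n)<\omega/2$, and hence
$$P_m(S_n\le\hat c)\le\omega/2+P_m(\hat c>c_n).$$
Average this inequality over conditioned prior 1. By (B.2), the average of the last term differs by $o(1)$ from its average over conditioned prior 0. Choose $m''$ to minimize $P_m(S_n\le\hat c)$ on the support of conditioned prior 1. Choose $m'$ to maximize $P_m(\hat c>c_n)$ on the support of conditioned prior 0. Then (3.1) holds for large $n$. $\square$

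### B.3 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Choose a subsequence on which $\tau_n/B_n\le C_1$. Apply Proposition 3.3 with $m_0=0$ and $s=1/8$, and put $L=C_0C_1$. On the event $\hat c>c_n$, we have $F_{m'}(\hat c)>1-\omega$. The stated inequality follows from (3.1). It contradicts uniform exactness when $\omega<\min(\alpha,1-\alpha)$. $\square$

**Proof of Theorem 3.** We use nested balls, as in the proof of Baire's theorem. We construct integers $n(1)<n(2)<\cdots$ and nested closed balls $\mathcal B_i$ in $C([0,1]^d)$ with radii tending to zero. The center $m^{(i)}$ of $\mathcal B_i$ is smooth, with $|m^{(i)}|_\beta<L$. At sample size $n=n(i)$, either all $m\in\mathcal B_i$ satisfy
$$P_m(S_n\le\hat c)<p_0, \tag{B.3}$$
or, for some number $c_n$, all $m\in\mathcal B_i$ satisfy
$$P_m(\hat c>c_n)>p_0-2^{-i},\qquad P_m(S_n<c_n)>1-2^{-i}. \tag{B.4}$$

Start with $m^{(0)}=0$ and the unit ball. Given $\mathcal B_{i-1}$, choose $s$ so that $(1+4s)|m^{(i-1)}|_\beta<L$. Apply Proposition 3.3 with $m_0=m^{(i-1)}$ and $\omega=2^{-i}$, along a subsequence on which $\tau_n/B_n\to0$. For a sufficiently large $n=n(i)$, both $m'$ and $m''$ lie in the interior of $\mathcal B_{i-1}$ and have seminorm below $L$.

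If $P_{m'}(\hat c>c_n)>p_0-2^{-i}$, take $m^{(i)}=m'$, which satisfies (B.4). Otherwise take $m^{(i)}=m''$, which satisfies (B.3) by (3.1).

For fixed $n$, both properties are open in the supremum norm. Indeed, the law of the sample is continuous in $m$ in total variation, and $S_n$ is continuous in $m$ for every sample. By Fatou's lemma, $P_m(S_n>\hat c)$, $P_m(S_n<c_n)$ and $P_m(\hat c>c_n)$ are lower semicontinuous in $m$. A sufficiently small closed ball around $m^{(i)}$ therefore serves as $\mathcal B_i$.

The centers converge uniformly to a function $m$ that belongs to $\mathcal H(L)$ and to every $\mathcal B_i$. The coverage at $m$ has lower limit at least $1-\alpha>p_0$, so (B.3) occurs for only finitely many $i$. Thus (B.4) holds for all large $i$, and at the sample sizes $n(i)$,
$$P_m\{F_m(\hat c)>1-2^{-i}\}>p_0-2^{-i}.$$
This proves the theorem. $\square$
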